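\documentclass[nofootinbib,aps,prx,amsfonts,amsmath,amssymb]{revtex4-2}
\usepackage{physics,amsthm,mathtools,hyperref}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\coh}{\operatorname{coh}}
\newcommand{\est}{\vec{\tilde\mu}}

\begin{document}

\title{Optimal Quantum Multivariate Mean Value Estimator for Non-commuting Observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a multivariate mean value estimator for arbitrary observables. Let $O^1,\dots,O^d$ be Hermitian operators, which need not commute, and let $\Sigma$ be their covariance matrix in a state prepared by a given unitary. With $O(n\log\frac1\delta)$ calls to this unitary and its inverse, and two registers for the state, our algorithm finds all $d$ expectation values to within $\sqrt{\tr\Sigma}/n$ with probability $1-\delta$. It is told nothing about the means or $\Sigma$. The number of calls is optimal, and does not depend on $d$, on the norms of the observables, or on the dimension of the Hilbert space. Tang obtained this accuracy for random vectors, that is, for commuting observables, with $O(n\log\frac d\delta)$ calls and $O(\log n\log\log n)$ registers, and left the general case open. We also give a second estimator, which costs an extra $\operatorname{polylog}(n)$ factor in calls. It replaces $d$ by the rank of $\Sigma$ in the $\ell^2$ bound $\sqrt{d\tr\Sigma}/n$, and tolerates a tail of small eigenvalues.
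\end{abstract}

\maketitle

\section{Introduction}

A quantum computer that can run a random experiment coherently estimates its mean quadratically faster than classical sampling does. Kothari and O'Donnell \cite{KO} proved the optimal form of this statement for one variable. Cornelissen, Hamoudi and Jerbi \cite{CHJ} treated random vectors up to polylogarithmic factors, and Tang \cite{Tang} removed most of those factors.

\begin{theorem}[Estimator of Ref.~\cite{Tang}, Rephrased]
\label{thm:old}
For a $d$-dimensional random vector with mean $\vec\mu$ and unknown covariance matrix $\Sigma$, one can find $\est$ with $\|\est-\vec\mu\|_\infty\le\sqrt{\tr\Sigma}/n$, and hence $\|\est-\vec\mu\|_2\le\sqrt{d\tr\Sigma}/n$, with probability at least $1-\delta$. This takes $O(n\log\frac d\delta)$ accesses to the quantum experiment and $O(\log n\log\log n)$ registers for it.
\end{theorem}

Ref.~\cite{Tang} conjectures that this is optimal in the $\ell^\infty$ norm. It also asks whether the method extends to general observables, and identifies truncation and the $\arctan$ transformation as the obstacles.

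The estimators we know of for many general observables are governed by operator norms. Huggins et al.\ \cite{Huggins} reach accuracy $\varepsilon$ with $\tilde O((\sum_\alpha\|O^\alpha\|^2)^{1/2}/\varepsilon)$ accesses. Van Apeldoorn et al.\ \cite{ACGN} improve this to $\tilde O(\|\sum_\alpha(O^\alpha)^2\|^{1/2}/\varepsilon)$; see also Refs.~\cite{Wada,Koizumi}. The total variance $\tr\Sigma$ is at most $\|\sum_\alpha(O^\alpha)^2\|$ and can be arbitrarily smaller. We show that it is the only quantity one has to pay for, even when it is unknown.

\begin{theorem}[Main Result for Trace Estimator]
\label{thm:main}
Let $O^1,\dots,O^d$ be any observables. Given a quantum experiment for a state in which they have unknown mean $\vec\mu$ and unknown covariance matrix $\Sigma$, there is an algorithm whose output satisfies
\begin{equation}
\prob{\|\est-\vec\mu\|_\infty\le\frac{\sqrt{\tr\Sigma}}{n}}\ge1-\delta .
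\end{equation}
More generally, for any given norm $\|\cdot\|_\star$ on $\mathbb R^d$ it achieves error $\kappa\sqrt{\tr\Sigma}/n$, where $\kappa=\E\|\vec s\|_\star$ for $\vec s$ uniform in $\{\pm1\}^d$. The algorithm uses
\begin{itemize}
\item $O(n\log\frac1\delta)$ accesses to the quantum experiment;
\item two registers for the state.
\end{itemize}
\end{theorem}

For random vectors the algorithm is gate-efficient, so it improves both costs in Theorem~\ref{thm:old} and disproves the conjecture. In the $\ell^2$ norm, $\kappa=\sqrt d$. Our second result removes this remaining dependence on $d$.

\begin{theorem}[Main Result for Low-rank Estimator]
\label{thm:rank}
In the same setting, let $\lambda_1\ge\dots\ge\lambda_d$ be the unknown eigenvalues of $\Sigma$, and put $\tau_k=\sum_{i>k}\lambda_i$. There is an algorithm whose output satisfies
\begin{equation}
\label{eq:rank}
\prob{\|\est-\vec\mu\|_2\le\min_{0\le k\le d}\left(\frac{\sqrt{k\tr\Sigma}}{n}+\sqrt{\frac{\tau_k}{n}}\right)}\ge1-\delta .
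\end{equation}
It uses $O(n\operatorname{polylog}(2n)\log\frac1\delta)$ accesses to the quantum experiment.
\end{theorem}

The choice $k=d$ gives the $\ell^2$ bound of Theorem~\ref{thm:old}, and $k=0$ gives the classical rate. If $\lambda_i\le i^{-a}$ for a fixed $a>1$, the choice $k\approx n^{1/a}$ gives error $O(n^{-1+1/(2a)})$ however large $d$ is. Theorem~\ref{thm:rank} concerns accesses only; we claim no bound on its gates or memory.

The estimators of Refs.~\cite{CHJ,Tang} center the random vector at a classical estimate and then truncate its length. Both steps rely on a joint eigenbasis. We use three other constructions.
\begin{enumerate}
\item We attach a clock to the Grover operator of Ref.~\cite{KO}. The result produces the phase $e^{i\langle H\rangle}$ at a cost set by the standard deviation of $H$, with no centering, truncation or $\arctan$. It is a transducer in the sense of Belovs, Jeffery and Yolcu \cite{BJY}. Its chain of cells resembles the Hamiltonian simulation transducer of Chen et al.\ \cite{CGWZ}, and holding a state in place while a pointer reads its mean goes back to protective measurement \cite{AV}. A different transducer for mean estimation appears in Ref.~\cite{CAG}.
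\item We find the unknown scale from a quantile \cite{Hamoudi} of one observable on two copies of the state. A Schmidt decomposition shows that some nearby state has total variance of this scale. The algorithm cannot tell the two states apart.
\item For Theorem~\ref{thm:rank} we amplify the heavy part of the state and shrink the observables to compensate. Unlike truncation, this never increases the second moment in any direction. The doubling rule is in the spirit of Clarkson's reweighting \cite{Clarkson}, and the measurements come from Refs.~\cite{MLW,JHL}.
\end{enumerate}

Sec.~\ref{sec:prelim} fixes the model and lists the primitives. Sec.~\ref{sec:key} analyzes the clocked Grover operator, and Sec.~\ref{sec:multi} builds the two estimators. Sec.~\ref{sec:disc} discusses optimality, gate counts and an application to tomography.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations and Definitions}

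Throughout, $n$ is a positive integer, $0<\delta\le\frac12$, and the constants in $O(\cdot)$ are universal. We sometimes omit the ket around a named vector.

\begin{definition}[Quantum Experiment]
A quantum experiment is a black-box unitary $V$ on a finite-dimensional space $\mathcal H$, with $V\ket0=\ket\psi$. An access is one use of $V$ or $V^\dag$, possibly controlled. The observables $O^1,\dots,O^d$ are known Hermitian operators on $\mathcal H$. Operations that do not involve $V$ are not counted as accesses.
\end{definition}

The reflection $\mathcal R=2\ketbra{\psi}{\psi}-I$ costs two accesses. We fix a number $\Lambda>0$ with $\|O^\alpha\|\le\Lambda$ for all $\alpha$; it never enters the number of accesses.

\begin{definition}[Mean and Covariance]
For a unit vector $\phi$, let
\begin{equation}
\mu^\alpha(\phi)=\bra\phi O^\alpha\ket\phi,\qquad
\Sigma^{\alpha\beta}(\phi)=\operatorname{Re}\bra\phi O^\alpha O^\beta\ket\phi-\mu^\alpha(\phi)\mu^\beta(\phi),\qquad
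\sigma(\phi)=\sqrt{\tr\Sigma(\phi)} .
\end{equation}
We omit the argument when $\phi=\psi$. For $\vec u\in\mathbb R^d$ we write $O_{\vec u}=\sum_\alpha u^\alpha O^\alpha$. This observable has mean $\langle\vec u,\vec\mu\rangle$ and variance $\vec u^T\Sigma\vec u$.
\end{definition}

\begin{remark}[Random Vectors]
\label{rem:rv}
The model of Ref.~\cite{Tang} is the case $\ket\psi=\sum_k\sqrt{p_k}\ket k\ket*{\vec X_k}$, where $O^\alpha$ reads coordinate $\alpha$ of the second register. Mixed states are covered by letting $\psi$ be a purification.
\end{remark}

\begin{lemma}[Norms]
\label{lem:norm}
Let $\kappa$ be as in Theorem~\ref{thm:main}. Then $\|\vec x\|_\star\le2\kappa\|\vec x\|_2$ for all $\vec x$. If $\vec Z$ has independent symmetric coordinates in $[-\varepsilon,\varepsilon]$, then $\E\|\vec Z\|_\star\le\kappa\varepsilon$.
\end{lemma}
\begin{proof}
Take $\vec y$ of dual norm one with $\langle\vec y,\vec x\rangle=\|\vec x\|_\star$. Khintchine's inequality gives $\|\vec y\|_2\le2\E|\langle\vec y,\vec s\rangle|\le2\kappa$, which proves the first claim. For the second, multiplying the coordinates of $\vec Z$ by independent signs preserves its law. The function $\vec z\mapsto\E\|(s^\alpha z^\alpha)_\alpha\|_\star$ is convex and equals $\kappa\varepsilon$ at every vertex of $[-\varepsilon,\varepsilon]^d$.
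\end{proof}

\subsection{Primitives}

\begin{theorem}[Quantile Estimation, Theorem 3.4 of Ref.~\cite{Hamoudi}]
\label{thm:quantile}
Let $Y$ be the outcome of measuring a known observable on a state prepared by a unitary. Put $q(p)=\sup\{x:\prob{Y\ge x}\ge p\}$. There is a universal $c\in(0,1)$ such that $O(p^{-1/2})$ uses of the unitary and its inverse give, with probability at least $0.99$, a value $y$ of $Y$ with $q(p)\le y\le q(cp)$. In particular,
\begin{equation}
\label{eq:quantile}
\prob{Y>y}\le p,\qquad\prob{Y\ge y}\ge cp .
\end{equation}
\end{theorem}
This routine repeats amplitude amplification, so it holds one copy of the state at a time.

\begin{lemma}[Boosting Success Probability, cf.\ Ref.~\cite{HS}]
\label{lem:boost}
Suppose a procedure returns a point within distance $\Delta$ of $\vec\mu$, in some norm, with probability at least $\frac23$. Then $O(\log\frac1\delta)$ runs give a point within $3\Delta$ with probability at least $1-\delta$. The value of $\Delta$ need not be known.
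\end{lemma}
\begin{proof}
Around each output take the smallest ball containing a strict majority of the outputs, and return the center of the smallest such ball. By Hoeffding's inequality, with probability $1-\delta$ a strict majority lie within $\Delta$ of $\vec\mu$. The chosen ball then has radius at most $2\Delta$ and contains one of them.
\end{proof}

The last primitive is needed only for Theorem~\ref{thm:rank}. It combines a theorem of Mishra, Lami and Wilde \cite{MLW} with a minimax argument like that of Jeronimo, Huang and Liu \cite{JHL}. We derive it in Appendix~\ref{app:joint}.

\begin{lemma}[Joint Measurement]
\label{lem:joint}
Let $A^1,\dots,A^m$ be self-adjoint operators on a Hilbert space. Let $\mathcal X$ be a set of unit vectors in their domains whose mean vectors form a bounded set. There is a measurement with outcomes in $\mathbb R^m$ that, on every $\Phi\in\mathcal X$, estimates the mean vector with expected squared $\ell^2$ error at most $2\sum_\alpha\operatorname{Var}_\Phi(A^\alpha)$.
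\end{lemma}

\section{Key Subroutine Analysis}
\label{sec:key}

In this section $H$ is one observable, with mean $m$ and variance $s^2$ in $\psi$. The vector $w=(H-m)\psi$ is orthogonal to $\psi$ and has norm $s$. Our goal is to produce the phase $e^{im}$ with $O(1+s)$ accesses, however large $m$ and $\|H\|$ are.

\subsection{A Grover Operator with a Clock}

\begin{definition}[Clocked Grover Operator]
Fix positive integers $B,K$ and put $a=\sqrt{B/K}$. The clock has a \emph{rail} state $\ket0$ and \emph{cell} states $\ket1,\dots,\ket K$. On the clock tensored with $\mathcal H$, define the following unitaries.
\begin{itemize}
\item $\tilde{\mathcal R}$ applies $\mathcal R$ if the clock is in a cell.
\item $E$ applies $e^{iH/(2K)}$ if the clock is on the rail.
\item $S_k$ acts only on the clock. It negates $a\ket0-\ket k$ and fixes the orthogonal complement of this vector.
\end{itemize}
The clocked Grover operator is $\mathcal G=(ES_KE)\cdots(ES_1E)\,\tilde{\mathcal R}$. It costs two accesses for every $K$.
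\end{definition}

\begin{theorem}[Key Property of the Clocked Grover Operator]
\label{thm:key}
There is a vector $v$, supported on the cells, with $\|v\|^2=B+\frac{s^2}{4B}$ and
\begin{equation}
\bigl\|\mathcal G(\ket0\psi+v)-(e^{im}\ket0\psi+v)\bigr\|\le\frac{\|H\|^2}{K}.
\end{equation}
\end{theorem}
\begin{proof}
Put
\begin{equation}
p_\pm=\psi\pm\frac{i}{2K}w,\qquad v_\pm=a\psi\pm\frac{i}{2Ka}w,\qquad\omega=e^{im/(2K)},\qquad v=\sum_{k=1}^K\omega^{2k-1}\ket kv_+ .
\end{equation}
Then $\|v\|^2=Ka^2+s^2/(4Ka^2)$, as claimed. Since $w\perp\psi$, we have $\mathcal Rv_+=v_-$. Moreover,
\begin{equation}
\ket0p_\pm+\ket kv_\mp=(\ket0+a\ket k)\psi\pm\frac{i}{2Ka}(a\ket0-\ket k)w ,
\end{equation}
so that
\begin{equation}
\label{eq:cell}
S_k(\ket0p_++\ket kv_-)=\ket0p_-+\ket kv_+ .
\end{equation}
The bounds $|e^{ix}-1-ix|\le x^2/2$ and $\|H-m\|\le2\|H\|$ give $\|e^{\pm i(H-m)/(2K)}\psi-p_\pm\|\le\|H\|^2/(2K^2)$. Up to this error, $E$ sends $\ket0\psi$ to $\omega\ket0p_+$, and sends $\ket0p_-$ to $\omega\ket0\psi$.

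Now follow $\ket0\psi+v$ through $\mathcal G$. After $\tilde{\mathcal R}$, cell $k$ holds $\omega^{2k-1}v_-$. Suppose the rail holds $\omega^{2k-2}\psi$ before the factor $ES_kE$. The first $E$ turns this into $\omega^{2k-1}p_+$. By Eq.~\eqref{eq:cell}, $S_k$ restores cell $k$ to $\omega^{2k-1}v_+$ and leaves $\omega^{2k-1}p_-$ on the rail. The second $E$ turns the latter into $\omega^{2k}\psi$.

After $K$ factors all cells are restored and the rail holds $e^{im}\psi$. We made $2K$ approximations, and by unitarity their errors add to at most $\|H\|^2/K$.
\end{proof}

\subsection{Quantum Subroutine}

We do not need to prepare $v$. As in Ref.~\cite{BJY}, we divide the input into many small pieces that share one copy of $v$, and then omit that copy.

Replace the rail by $T$ rails $\ket{\bar1},\dots,\ket{\bar T}$, and put $\ket{\mathrm{in}}=T^{-1/2}\sum_t\ket{\bar t}$. Let $\mathcal G_t$ be $\mathcal G$ with $\ket{\bar t}$ in the role of $\ket0$, acting as the identity on the other rails. Define $\mathcal W(H)=\mathcal G_T\cdots\mathcal G_1$.

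\begin{theorem}[State Distance Bound]
\label{thm:phase}
The unitary $\mathcal W(H)$ uses $T$ controlled reflections, and
\begin{equation}
\bigl\|\mathcal W(H)\ket{\mathrm{in}}\psi-e^{im}\ket{\mathrm{in}}\psi\bigr\|\le\sqrt{\frac{4B+s^2/B}{T}}+\frac{\sqrt T\,\|H\|^2}{K}.
\end{equation}
\end{theorem}
\begin{proof}
For $0\le t\le T$ let
\begin{equation}
\Psi_t=\frac1{\sqrt T}\Bigl(\sum_{j\le t}e^{im}\ket{\bar j}\psi+\sum_{j>t}\ket{\bar j}\psi+v\Bigr).
\end{equation}
Theorem~\ref{thm:key} gives $\|\mathcal G_t\Psi_{t-1}-\Psi_t\|\le\|H\|^2/(K\sqrt T)$. Hence $\|\mathcal W(H)\Psi_0-\Psi_T\|\le\sqrt T\|H\|^2/K$. Deleting $v/\sqrt T$ from both $\Psi_0$ and $\Psi_T$ adds at most $2\|v\|/\sqrt T$.
\end{proof}

\section{Multivariate Mean Value Estimator}
\label{sec:multi}

\subsection{Constrained Estimator}

We first assume that a bound $\sigma_0\ge\sigma$ is known. As in Jordan's algorithm \cite{Jordan}, the phase $e^{i\langle\vec u,\vec\mu\rangle}$ will translate a probe by $\vec\mu$. Our probe is the cosine window of optimal phase estimation \cite{BDM}, which is also used for many observables in Ref.~\cite{Koizumi}. It has bounded support, so we need no union bound over the coordinates.

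Fix a spacing $g>0$, a positive integer $W$ and an odd $N\ge2W+1$. One coordinate of the probe has basis $\ket j$ for integers $|j|\le\frac{N-1}2$. Define
\begin{equation}
\ket f=\frac1{\sqrt W}\sum_{|j|\le W}\cos\Bigl(\frac{\pi j}{2W}\Bigr)\ket j,\qquad
\ket{\hat u}=\frac1{\sqrt N}\sum_je^{-iugj}\ket j ,
\end{equation}
where $u$ ranges over the multiples of $\frac{2\pi}{Ng}$ with $|ug|<\pi$. The vector $\ket f$ has norm one. The cyclic shift $\ket j\mapsto\ket{j+1}$ multiplies $\ket{\hat u}$ by $e^{iug}$.

\begin{lemma}[Momentum of the Probe]
\label{lem:probe}
If $u$ is drawn with probability $|\langle\hat u|f\rangle|^2$, then $\E u=0$ and $\E u^2\le9/(gW)^2$.
\end{lemma}
\begin{proof}
The amplitudes $f_j$ are real, so the law of $u$ is symmetric. Also,
\begin{equation}
\E|e^{iug}-1|^2=\sum_j(f_{j+1}-f_j)^2=\frac4W\sin^2\frac{\pi}{4W}\sum_{j=-W}^{W-1}\sin^2\frac{\pi(2j+1)}{4W}=4\sin^2\frac\pi{4W}.
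\end{equation}
Since $|e^{ix}-1|\ge2|x|/\pi$ for $|x|\le\pi$, we get $\E u^2\le\pi^4/(4gW)^2\le9/(gW)^2$.
\end{proof}

\begin{algorithm}
\caption{\label{alg:con}Constrained Estimator}
\KwData{Quantum experiment, bound $\sigma_0>0$, integer $B\ge1$}
\KwResult{An estimate $\est$}
$\varepsilon\gets3\sigma_0/B$, \ $W\gets\lceil150\sqrt d\,\rceil$, \ $g\gets\varepsilon/W$, \ $T\gets50000B$\;
$N\gets$ the least odd integer that is at least $2\Lambda/g+2W+2$\;
$K\gets$ the least of $1,2,4,\dots$ that is at least $100\sqrt T(\pi d\Lambda/g)^2$\;
Prepare $\ket f^{\otimes d}\ket{\mathrm{in}}\ket\psi$\;
Controlled on the probe being $\ket*{\hat u^1}\cdots\ket*{\hat u^d}$, apply $\mathcal W(O_{\vec u})$\;
Measure the probe in the basis $\ket*{\vec j}$ and output $g\vec j$\;
\end{algorithm}

The reflections in $\mathcal W(O_{\vec u})$ do not depend on $\vec u$. So Algorithm~\ref{alg:con} uses one copy of $\psi$ and $T$ controlled reflections, and it depends on $V$ in no other way.

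\begin{theorem}[Correctness of Algorithm~\ref{alg:con}]
\label{thm:con}
If $\sigma\le\sigma_0$, then $\|\est-\vec\mu\|_\star\le33\kappa\sigma_0/B$ with probability at least $0.87$.
\end{theorem}
\begin{proof}
Let $\vec u$ have independent coordinates distributed as in Lemma~\ref{lem:probe}. Then
\begin{equation}
\E\,\vec u^T\Sigma\vec u\le\frac{9\sigma^2}{\varepsilon^2}\le B^2,\qquad\|O_{\vec u}\|\le\frac{\pi d\Lambda}{g}.
\end{equation}
Replace $\mathcal W(O_{\vec u})$ by the phase $e^{i\langle\vec u,\vec\mu\rangle}$. Different values of $\vec u$ label orthogonal branches. By Theorem~\ref{thm:phase} and Minkowski's inequality, the final state therefore moves by at most $\sqrt{5B/T}+0.01=0.02$.

Let $\vec\mu'$ be a point of $g\mathbb Z^d$ nearest to $\vec\mu$, so that $\|\vec\mu-\vec\mu'\|_2\le g\sqrt d/2\le\varepsilon/300$. Replacing $\vec\mu$ by $\vec\mu'$ in the phase moves the state by at most $(\E\langle\vec u,\vec\mu-\vec\mu'\rangle^2)^{1/2}\le0.01$.

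The phase $e^{i\langle\vec u,\vec\mu'\rangle}$ shifts the probe by exactly $\vec\mu'/g$, and our choice of $N$ prevents wrap-around. So the output is within total variation distance $0.03$ of $\vec\mu'+\vec Z$, where $\vec Z$ has independent symmetric coordinates in $[-\varepsilon,\varepsilon]$. Lemma~\ref{lem:norm} gives $\|\vec\mu'-\vec\mu\|_\star\le\kappa\varepsilon$. With Markov's inequality, it also gives $\|\vec Z\|_\star\le10\kappa\varepsilon$ with probability at least $0.9$. The error is then at most $11\kappa\varepsilon=33\kappa\sigma_0/B$.
\end{proof}

\subsection{Trace Estimator}

We now remove the bound $\sigma_0$. One cannot simply estimate $\sigma$, because it may be dominated by a component of $\psi$ that is too small to detect. We instead find a valid bound for a nearby state. On $\mathcal H\otimes\mathcal H$, define
\begin{equation}
D^\alpha=O^\alpha\otimes I-I\otimes O^\alpha,\qquad Q=\frac12\sum_\alpha(D^\alpha)^2 .
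\end{equation}
Let $X\ge0$ be the outcome of measuring $Q$ on $\psi\otimes\psi$. Then $\E X=\sigma^2$.

\begin{lemma}[Finding the Scale]
\label{lem:scale}
Let $L\ge2$ be an integer. With $O(\sqrt L)$ accesses and two registers we can find $y\ge0$ such that, with probability at least $0.99$,
\begin{equation}
\label{eq:scale}
y\le\sigma^2/c,\qquad\prob{X>Ly}\le3/L,\qquad\E[X\mathbf 1_{X\le Ly}]\le3y .
\end{equation}
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:quantile} with $p=1/L$ to $Y=X/j$, where $j$ is independent and uniform in $\{1,\dots,L\}$. If $y=0$, Eq.~\eqref{eq:quantile} says that $\prob{X>0}\le1/L$, and all three claims hold.

Suppose $y>0$. Then $c/L\le\prob{j\le X/y}\le\sigma^2/(Ly)$, which is the first claim. At least $\min(X/y,L)-1$ values of $j$ satisfy $j<X/y$. Hence $\prob{Y>y}\le1/L$ implies
\begin{equation}
\label{eq:min}
\E\min(X,Ly)\le2y .
\end{equation}
The other two claims follow, with slack that we use in Sec.~\ref{sec:gates}.
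\end{proof}

Cutting off the spectrum of $Q$ at $Ly$ gives a vector that is close to $\psi\otimes\psi$ but is entangled in general. The next lemma turns it into a state of one register.

\begin{lemma}[From Two Copies to One]
\label{lem:round}
Let $0<\eta\le\frac1{20}$. Suppose $\Phi\in\mathcal H\otimes\mathcal H$ satisfies $\|\Phi-\psi\otimes\psi\|\le\eta$ and $\bra\Phi Q\ket\Phi\le3y$. Then there is a unit vector $\phi\in\mathcal H$ such that, with $\vartheta=\arccos|\langle\phi|\psi\rangle|$,
\begin{equation}
\sin\vartheta\le2\eta,\qquad\sigma(\phi)\le3\sqrt y,\qquad\|\vec\mu(\phi)-\vec\mu\|_2\le4\eta(\sigma+3\sqrt y).
\end{equation}
\end{lemma}
\begin{proof}
Take a Schmidt decomposition $\Phi=\sum_is_i\ket{l_i}\ket{r_i}$ with complete orthonormal bases and $s_1\ge s_2\ge\dots\ge0$. Weyl's inequality for singular values gives $s_1\ge1-\eta$ and $s_i\le\eta$ for $i\ge2$. Put $\phi=l_1$. The contraction $I\otimes\bra{r_1}$ maps $\Phi$ to $s_1\phi$, and maps $\psi\otimes\psi$ to a multiple of $\psi$. Thus $s_1\sin\vartheta\le\eta$, which gives the first claim.

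The second claim uses a calculation like that of Araki and Yamagami \cite{AY}. Fix $\alpha$ and $i\ge2$. Put $x_i=\bra{l_i}O^\alpha\ket{l_1}$ and $z_i=\bra{r_1}O^\alpha\ket{r_i}$. The coefficients of $D^\alpha\Phi$ on $\ket{l_i}\ket{r_1}$ and on $\ket{l_1}\ket{r_i}$ are $s_1x_i-s_iz_i$ and $\overline{s_ix_i-s_1z_i}$. Their squared moduli add up to
\begin{equation}
(s_1^2+s_i^2)(|x_i|^2+|z_i|^2)-4s_1s_i\operatorname{Re}(x_i\bar z_i)\ge(s_1-s_i)^2(|x_i|^2+|z_i|^2)\ge(1-2\eta)^2|x_i|^2 .
\end{equation}
The variance of $O^\alpha$ in $\phi$ is $\sum_{i\ge2}|x_i|^2$. Summing over $i$ and $\alpha$ gives
\begin{equation}
(1-2\eta)^2\sigma(\phi)^2\le\sum_\alpha\|D^\alpha\Phi\|^2\le6y ,
\end{equation}
so $\sigma(\phi)^2\le9y$.

For the last claim, let $w_\psi^\alpha=(O^\alpha-\mu^\alpha)\psi$ and $w_\phi^\alpha=(O^\alpha-\mu^\alpha(\phi))\phi$. Since $O^\alpha$ is Hermitian,
\begin{equation}
(\mu^\alpha(\phi)-\mu^\alpha)\langle\phi|\psi\rangle=\langle\phi|w^\alpha_\psi\rangle-\langle w^\alpha_\phi|\psi\rangle .
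\end{equation}
We have $w_\psi^\alpha\perp\psi$ and $w_\phi^\alpha\perp\phi$, so the right side has modulus at most $(\|w_\psi^\alpha\|+\|w_\phi^\alpha\|)\sin\vartheta$. Hence $\|\vec\mu(\phi)-\vec\mu\|_2\le(\sigma+\sigma(\phi))\tan\vartheta$, and $\tan\vartheta\le4\eta$.
\end{proof}

\begin{algorithm}
\caption{\label{alg:trace}Trace Estimator, One Run}
\KwData{Quantum experiment, integer $n\ge1$}
\KwResult{An estimate $\est$}
$B\gets\lceil321n/\sqrt c\,\rceil$, \ $T\gets50000B$, \ $L\gets3(600T)^2$\;
Find $y$ by Lemma~\ref{lem:scale}\;
\eIf{$y>0$}{Output the result of Algorithm~\ref{alg:con} with parameters $\sigma_0=3\sqrt y$ and $B$\;}{Measure $O^1,\dots,O^d$ in turn on one copy of $\psi$ and output the results\;}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:trace} uses $O(\sqrt L+T)=O(n)$ accesses and two registers. Condition on a value of $y$ that satisfies Eq.~\eqref{eq:scale}. Let $\Phi$ be the projection of $\psi\otimes\psi$ onto the eigenspaces of $Q$ with eigenvalue at most $Ly$. It satisfies the hypotheses of Lemma~\ref{lem:round} with $\eta=\sqrt{3/L}=1/(600T)$. Let $\phi$ be the resulting state.

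Suppose first that the rest of the algorithm were run with $\phi$ in place of $\psi$. If $y>0$, Theorem~\ref{thm:con} shows that the output is within $99\kappa\sqrt y/B$ of $\vec\mu(\phi)$ with probability at least $0.87$. If $y=0$, then $\phi$ is a common eigenvector of the observables, and the output is exactly $\vec\mu(\phi)$.

The states $\psi$ and $\phi$ have trace distance $\sin\vartheta$. Their reflections differ by $2\sin\vartheta$ in operator norm. So the true output distribution differs from the one just described by at most $(2T+1)\sin\vartheta\le6T\eta=0.01$ in total variation distance.

Lemmas~\ref{lem:norm} and \ref{lem:round} give $\|\vec\mu(\phi)-\vec\mu\|_\star\le2\kappa(\sigma+3\sqrt y)/B$. Altogether, with probability at least $0.85$,
\begin{equation}
\|\est-\vec\mu\|_\star\le\frac{\kappa(105\sqrt y+2\sigma)}{B}\le\frac{107\kappa\sigma}{\sqrt c\,B}\le\frac{\kappa\sigma}{3n}.
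\end{equation}
Lemma~\ref{lem:boost} finishes the proof, with the registers reused between runs. For the $\ell^\infty$ norm, $\kappa=1$.
\end{proof}

\subsection{Low-rank Estimator}

A natural plan for Theorem~\ref{thm:rank} is to learn the leading eigenspace of $\Sigma$ and apply Theorem~\ref{thm:main} inside it. This plan fails. Take $O^\alpha=\ketbra{0}{\alpha}+\ketbra{\alpha}{0}$ and $\psi=\sum_{\alpha=1}^dx^\alpha\ket\alpha$ with $\vec x$ real. Then $\Sigma=\vec x\vec x^T$ has rank one, yet learning its range amounts to tomography of a $d$-dimensional state. Our algorithm learns the part of the covariance that can be learned, and shrinks the rest.

For a known positive definite operator $M$ on $\mathcal H$, put
\begin{equation}
\xi=M^{1/2}\psi,\qquad A_{\vec u}=M^{-1/2}O_{\vec u}M^{-1/2}.
\end{equation}
Then
\begin{equation}
\label{eq:congr}
\bra\xi A_{\vec u}\ket\xi=\langle\vec u,\vec\mu\rangle,\qquad A_{\vec u}\xi=M^{-1/2}O_{\vec u}\psi .
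\end{equation}
So increasing $M$ preserves the mean and can only decrease $\|A_{\vec u}\xi\|$. The vector $\xi$ is not normalized, and we represent it by a Poisson number of copies.

\begin{definition}[Coherent State]
For $\xi\in\mathcal H$, let $\coh(\xi)=e^{-\|\xi\|^2/2}\bigoplus_{l\ge0}\xi^{\otimes l}/\sqrt{l!}$. We call the tensor factors particles.
\end{definition}

These unit vectors satisfy
\begin{equation}
\label{eq:overlap}
\langle\coh(\xi)|\coh(\xi')\rangle=\exp\bigl(\langle\xi|\xi'\rangle-\tfrac12\|\xi\|^2-\tfrac12\|\xi'\|^2\bigr).
\end{equation}
Suppose we measure an observable $A$ on every particle of $\coh(\xi)$. The numbers of occurrences of its distinct eigenvalues are independent Poisson variables. Their means are the squared norms of the corresponding components of $\xi$. The sum of all outcomes therefore has mean $\bra\xi A\ket\xi$ and variance $\|A\xi\|^2$. Applying Lemma~\ref{lem:joint} to such sums, with $\mathcal X=\{\coh(M^{1/2}\phi):\|\phi\|=1\}$, gives the following.

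\begin{corollary}[Measuring a Coherent State]
\label{cor:coh}
For any known observables $A^1,\dots,A^m$, one copy of $\coh(\xi)$ gives an estimate of $(\bra\xi A^\alpha\ket\xi)_\alpha$ with expected squared $\ell^2$ error at most $2\sum_\alpha\|A^\alpha\xi\|^2$.
\end{corollary}

The cost of these states is given by the next lemma, proved in Appendix~\ref{app:coh}.

\begin{lemma}[Preparing a Coherent State]
\label{lem:prep}
Let $b,h\ge1$ and $0<\gamma<\frac12$. Let $F$ be a known operator with $\|F\|\le b$. There is a procedure that always uses $O(b\sqrt h\,\gamma^{-2}\log\frac h\gamma)$ accesses and, if $\|F\psi\|^2\le h$, prepares $\coh(F\psi)$ to trace distance $O(\gamma)$.
\end{lemma}

\begin{algorithm}
\caption{\label{alg:rank}Low-rank Estimator for a Fixed $k$}
\KwData{Quantum experiment, integers $1\le k\le n$}
\KwResult{An estimate $\est$}
$J\gets\lceil\log_2(n/k)\rceil+2$, \ $r\gets k+1$, \ $\ell\gets1000rJ^3$, \ $M_0\gets nI$, \ $U_0\gets\mathbb R^d$\;
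\For{$t=0$ \KwTo $J-1$}{
Define $\xi$ and $A_{\vec u}$ from $M_t$. Let $A^\alpha=A_{\vec e_\alpha}$ for an orthonormal basis $(\vec e_\alpha)$ of $U_t$, and let $\mathcal N=\sum_\alpha(A^\alpha)^2$\;
Measure $\mathcal N$ on every particle of $\coh(\xi)$. Let $\theta$ be the $\ell$-th largest outcome, or $0$ if there are fewer than $\ell$\;
$\Pi_t\gets$ the projector onto the eigenspaces of $\mathcal N$ with eigenvalue greater than $\theta$\;
On a fresh $\coh(\xi)$, use Corollary~\ref{cor:coh} to estimate the matrix $C^{\alpha\beta}=\operatorname{Re}\bra\xi A^\alpha(I-\Pi_t)A^\beta\ket\xi$. Let $\tilde C$ be the symmetrized result\;
$U_{t+1}\gets$ the orthogonal complement in $U_t$ of the top $\min(r,\dim U_t)$ eigenvectors of $\tilde C$\;
$M_{t+1}\gets M_t^{1/2}(I+\Pi_t)M_t^{1/2}$\;
}
Estimate the projection of $\vec\mu$ on $U_J$ from $\coh(M_J^{1/2}\psi)$, using Eq.~\eqref{eq:congr} and Corollary~\ref{cor:coh}\;
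Estimate its projection on $U_J^\perp$ by Theorem~\ref{thm:main}, in the $\ell^2$ norm with $\delta=0.01$\;
Output the sum of the two estimates\;
\end{algorithm}

\begin{theorem}[Analysis of Algorithm~\ref{alg:rank}]
\label{thm:fixedk}
Algorithm~\ref{alg:rank} can be run with $O(n\operatorname{polylog}(2n))$ accesses. If $\|\vec\mu\|_2\le\sigma$, then with probability at least $0.95$,
\begin{equation}
\label{eq:fixedk}
\|\est-\vec\mu\|_2=O\Bigl(\frac{\sqrt{kJ}\,\sigma}{n}+\sqrt{\frac{\tau_k}{n}}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
We first assume that all coherent states are exact. We track the quantity
\begin{equation}
\mathcal E_t=\sum_\alpha\|M_t^{-1/2}O_{\vec e_\alpha}\psi\|^2 ,
\end{equation}
where $(\vec e_\alpha)$ is any orthonormal basis of $U_t$. In round $t$ it equals $\bra\xi\mathcal N\ket\xi$. Initially, $\mathcal E_0=(\sigma^2+\|\vec\mu\|_2^2)/n\le2\sigma^2/n$.

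\emph{The threshold.} We claim that, except with probability $4/\ell$,
\begin{equation}
\label{eq:theta}
\theta\le2\mathcal E_t/\ell,\qquad\|\Pi_t\xi\|^2\le2\ell .
\end{equation}
The number of outcomes above $2\mathcal E_t/\ell$ is Poisson, with mean at most $\ell/2$ by Markov's inequality. By Chebyshev's inequality it reaches $\ell$ with probability at most $2/\ell$. This gives the first bound.

For the second, let $\theta_1$ be the largest eigenvalue such that the part of $\xi$ with $\mathcal N\ge\theta_1$ has squared norm above $2\ell$. If there is none, the bound is automatic. Otherwise it can fail only if $\theta<\theta_1$, which means that fewer than $\ell$ outcomes are at least $\theta_1$. By Chebyshev's inequality this also has probability at most $2/\ell$.

\emph{The light part.} The entry $C^{\alpha\beta}$ is the expectation of the Hermitian part of $A^\alpha(I-\Pi_t)A^\beta$, which is the average of this operator and $A^\beta(I-\Pi_t)A^\alpha$. We have
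\begin{equation}
\sum_{\alpha,\beta}\|A^\alpha(I-\Pi_t)A^\beta\xi\|^2=\sum_\beta\|\mathcal N^{1/2}(I-\Pi_t)A^\beta\xi\|^2\le\theta\mathcal E_t .
\end{equation}
Given Eq.~\eqref{eq:theta}, convexity and Corollary~\ref{cor:coh} yield $\E\|\tilde C-C\|_F^2\le4\mathcal E_t^2/\ell$ in Frobenius norm. Hence, except with probability $16rJ^2/\ell$,
\begin{equation}
\label{eq:frob}
\|\tilde C-C\|_F\le\frac{\mathcal E_t}{2J\sqrt r}.
\end{equation}
By our choice of $\ell$, Eqs.~\eqref{eq:theta} and \eqref{eq:frob} hold in all rounds with probability at least $0.98$. Assume that they do.

Regard $C$ as a quadratic form on $U_t$. Since $M_t\succeq nI$, every $\vec u\in U_t$ satisfies
\begin{equation}
\vec u^TC\vec u=\|(I-\Pi_t)M_t^{-1/2}O_{\vec u}\psi\|^2\le\frac1n\vec u^T(\Sigma+\vec\mu\vec\mu^T)\vec u .
\end{equation}
By the Courant--Fischer theorem, for $i\ge2$ the $i$-th eigenvalue of $C$ is at most $\lambda_{i-1}/n$. So the eigenvalues of $C$ after the first $r$ sum to at most $\tau_k/n$.

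Let $P$ and $\tilde P$ project onto the top $\min(r,\dim U_t)$ eigenvectors of $C$ and of $\tilde C$. Then $\tr(\tilde P\tilde C)\ge\tr(P\tilde C)$, and both projectors have Frobenius norm at most $\sqrt r$. Therefore
\begin{equation}
\label{eq:left}
\tr\bigl((I-\tilde P)C\bigr)\le\tr\bigl((I-P)C\bigr)+2\sqrt r\,\|\tilde C-C\|_F\le\frac{\tau_k}{n}+\frac{\mathcal E_t}{J}.
\end{equation}

\emph{The heavy part.} Since $(I+\Pi_t)^{-1}=\frac12I+\frac12(I-\Pi_t)$, every $\vec u\in U_t$ satisfies
\begin{equation}
\|M_{t+1}^{-1/2}O_{\vec u}\psi\|^2=\tfrac12\|M_t^{-1/2}O_{\vec u}\psi\|^2+\tfrac12\vec u^TC\vec u .
\end{equation}
Summing over an orthonormal basis of $U_{t+1}$ and using Eq.~\eqref{eq:left} gives
\begin{equation}
\mathcal E_{t+1}\le\frac12\Bigl(1+\frac1J\Bigr)\mathcal E_t+\frac{\tau_k}{2n}.
\end{equation}
Since $J\ge2$ and $2^{-J}\le k/(4n)$, it follows that
\begin{equation}
\mathcal E_J\le e\,2^{-J}\mathcal E_0+\frac{2\tau_k}{n}\le\frac{2k\sigma^2}{n^2}+\frac{2\tau_k}{n}.
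\end{equation}

\emph{The output.} With probability at least $0.99$, the squared error on $U_J$ is at most $200\mathcal E_J$. The space $U_J^\perp$ has dimension at most $rJ\le2kJ$, and the observables along an orthonormal basis of it have total variance at most $\sigma^2$. With probability at least $0.99$, the error there is thus at most $\sqrt{2kJ}\,\sigma/n$. This proves Eq.~\eqref{eq:fixedk} with probability at least $0.96$.

\emph{The cost.} Put $F_0=\sqrt n\,I$ and $F_{t+1}=\Pi_tM_t^{1/2}$, so that $M_t=\sum_{i\le t}F_i^\dag F_i$. By Eq.~\eqref{eq:overlap}, the map
\begin{equation}
\coh(F_0\phi)\otimes\dots\otimes\coh(F_t\phi)\longmapsto\coh(M_t^{1/2}\phi),\qquad\phi\in\mathcal H,
\end{equation}
preserves inner products. It therefore extends to a known isometry on the closed span of these vectors, and then to a channel, which costs no accesses.

We prepare each factor by Lemma~\ref{lem:prep}. For $F_0$ take $b=\sqrt n$ and $h=n$. For $i\ge1$ we have $\|F_i\|^2\le n2^J\le8n^2/k$, so we take $b=3n/\sqrt k$ and $h=2\ell$. In both cases $b\sqrt h=O(nJ^{3/2})$.

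There are $O(J^2)$ factors to prepare in the whole algorithm. Take $\gamma$ to be a small constant times $J^{-2}$. Each preparation is accurate as long as Eq.~\eqref{eq:theta} has held in the earlier rounds. Replacing the exact states one at a time thus lowers the probability of the successful event above by at most $0.01$. The total number of accesses is $O(n\operatorname{polylog}(2n))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $\Delta(n)$ be the minimum in Eq.~\eqref{eq:rank}, and let $k_*$ attain it. Note that $\Delta(n)\ge\sigma/n$. Suppose for now that $n\ge256$ is a power of two.

Apply Lemma~\ref{lem:joint} to the averages of the observables over $n$ copies of $\psi$. With probability at least $0.99$ this gives $\est_0$ with $\|\est_0-\vec\mu\|_2^2\le200\sigma^2/n\le\sigma^2$. For each $k=1,2,4,\dots,n$, run Algorithm~\ref{alg:rank} on the observables $O^\alpha-\tilde\mu_0^\alpha$, and add $\est_0$ back to obtain $\est_k$.

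If $k_*=0$ or $k_*>n$, then $\Delta(n)\ge\sigma/\sqrt n$, so $\est_0$ has error $O(\Delta(n))$. Otherwise one of our values of $k$ lies in $[k_*,2k_*)$. By Theorem~\ref{thm:fixedk}, its candidate has error $O(\Delta(n)\sqrt{\log n})$ with probability at least $0.95$.

We do not need to identify the good candidate. Let $U$ be the span of all candidates, which has dimension $O(\log n)$. The projection of $\vec\mu$ on $U$ is at least as close to $\vec\mu$ as every candidate. Estimate this projection by Theorem~\ref{thm:main} with $\delta=0.01$, which adds error $O(\sigma\sqrt{\log n}/n)$. The result has error $O(\Delta(n)\sqrt{\log n})$ with probability at least $0.93$. Lemma~\ref{lem:boost} raises this probability to $1-\delta$.

Finally, $\Delta(an)\le\Delta(n)/\sqrt a$ for $a\ge1$. For general $n$, run the above with a sufficiently large power of two $n'=O(n\log(2n))$. The error is then at most $\Delta(n)$.
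\end{proof}

\section{Discussion and Application}
\label{sec:disc}

\subsection{Optimality}

By Remark~\ref{rem:rv}, lower bounds for random vectors apply to our problem. Already for $d=1$, error $\sigma/n$ with failure probability $\delta$ requires $\Omega(n\log\frac1\delta)$ accesses \cite[Theorem 6.2]{Hamoudi}. So the count in Theorem~\ref{thm:main} is optimal up to a constant, and non-commutativity costs at most a constant factor.

For $n\ge d$, every estimator with $n$ accesses has $\ell^2$ error $\Omega(\sqrt{d\tr\Sigma}/n)$ on some random vector \cite[Theorem 3.8]{CHJ}. Applying this in dimension $k$ shows that Theorem~\ref{thm:rank} is optimal up to its polylogarithmic factor for covariance matrices of rank $k\le n$. We do not know whether its first term can be lowered to $\frac1n\sum_{i\le k}\sqrt{\lambda_i}$ for non-commuting observables.

\subsection{Practical Considerations}
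\label{sec:gates}

Ref.~\cite{Tang} points out that the eigenbasis of a general observable is usually unavailable. The trace estimator does not need it.

\begin{theorem}[Gate Cost of the Trace Estimator]
Apart from the accesses and the reflections about $\ket0$, Algorithm~\ref{alg:trace} has the following costs.
\begin{itemize}
\item For a random vector with $b$-bit fixed-point coordinates, it uses $n\operatorname{poly}(d,b,\log n)$ gates. The probe and the clock occupy $O(d(b+\log(dn)))$ qubits.
\item Given block encodings of the operators $O^\alpha/\Lambda$ and any $0<\zeta\le\Lambda^2$, it uses $\operatorname{poly}(d,n,\Lambda^2/\zeta)$ calls to them and polynomially many other gates. In this case $\tr\Sigma$ is replaced by $\tr\Sigma+\zeta$ in the error bound.
\end{itemize}
\end{theorem}
\begin{proof}
We first compress $\mathcal G$. Let $\mathcal D_x$ apply $e^{ixH/K}$ on the rail and $e^{i(k-1/2)H/K}$ on each cell $k$. Since $\mathcal D_{k-1/2}$ commutes with $S_k$, we have $ES_kE\,\mathcal D_{k-1}=\mathcal D_kS_k$. Hence
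\begin{equation}
\mathcal G=\mathcal D_K\,S_K\cdots S_1\,\mathcal D_0^\dag\,\tilde{\mathcal R},
\end{equation}
which contains only two controlled evolutions under $H$.

The middle product has a dyadic factorization, similar to that of Ref.~\cite{CGJLWZ}. Suppose $S_{2^i}\cdots S_1=P_iG_iR_i$, where $P_i$ and $R_i$ act on cells $1,\dots,2^i$, and $G_i$ acts on the rail and cell $1$. This holds for $i=0$. Let primes denote the same operators for the next $2^i$ cells. Then
\begin{equation}
S_{2^{i+1}}\cdots S_1=(P_iP_i')(G_i'G_i)(R_iR_i').
\end{equation}
The cosine--sine decomposition writes the $3\times3$ unitary $G_i'G_i$ as a new $G_{i+1}$ between two unitaries on cells $1$ and $2^i+1$. The product $P_iP_i'$ is the circuit for $P_i$ with one address bit ignored, and the same holds for $R_iR_i'$. Each doubling thus adds two multiply controlled gates, for $O(\log K)$ in total.

The state $\ket f$ is obtained from two basis states by a Fourier transform of order $2W$ and a diagonal phase. Fourier transforms of any order have efficient approximate circuits. Implementing each of the $O(n)$ steps to a sufficiently small error of order $1/n$ keeps the success probability above $\frac23$.

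In the first case, rescale the values to integers and take $\Lambda=2^b$. The evolutions and the measurement of $Q$ are reversible arithmetic. A positive value of $Y$ is at least $1/(2L)$, so $\log N$ and $\log K$ are $O(b+\log(dn))$.

In the second case, linear combinations and products of block encodings give the evolutions under $O_{\vec u}$ and $Q$ \cite{GSLW}. Since $\|Q\|\le2d\Lambda^2$, phase estimation produces at polynomial cost an outcome $X'\ge0$ with $\E|X'-X|\le\zeta$. Run Lemma~\ref{lem:scale} on $X'$, and let $y$ be its result plus $\zeta$. The derivation of Eq.~\eqref{eq:min} still gives $\E\min(X',Ly)\le2y$. Therefore $\E\min(X,Ly)\le3y$, which implies the last two claims of Eq.~\eqref{eq:scale}. The first claim becomes $y\le2(\sigma^2+\zeta)/c$, and doubling $B$ absorbs the constant. Since $y\ge\zeta$, all evolution times are polynomially bounded.
\end{proof}

\subsection{Tomography}

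The freedom to choose the norm in Theorem~\ref{thm:main} removes the logarithmic factors from the mixed-state tomography bounds of Ref.~\cite{ACGN}.

\begin{corollary}[Tomography from a Purification]
Suppose $V$ prepares a purification of a $D$-dimensional state $\rho$, and let $0<\varepsilon<1$. With probability $1-\delta$, $O(\frac D\varepsilon\log\frac1\delta)$ accesses determine $\rho$ to error $\varepsilon$ in operator norm. If $\rho$ has rank at most $r$, then $O(\frac{Dr}\varepsilon\log\frac1\delta)$ accesses suffice in trace norm.
\end{corollary}
\begin{proof}
Take as observables the standard Hilbert--Schmidt orthonormal basis of the Hermitian $D\times D$ matrices. Their squares sum to $DI$, so $\tr\Sigma\le D$. Let $\|\vec x\|_\star=\|O_{\vec x}\|$. Then $\kappa$ is the expected norm of a Hermitian matrix with independent, bounded, centered entries, which is $O(\sqrt D)$ \cite[Sec.~4.4]{Vershynin}. Theorem~\ref{thm:main} gives an estimate with operator norm error $\varepsilon'=O(D/n)$. Its best rank-$r$ approximation differs from $\rho$ by a matrix of rank at most $2r$ and norm at most $2\varepsilon'$. The trace norm error is thus at most $4r\varepsilon'$.
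\end{proof}

\section{Conclusion}

The accuracy $\sqrt{\tr\Sigma}/n$ can be reached for any family of observables, without prior knowledge of the state, using the optimal $O(n\log\frac1\delta)$ accesses and two registers. In the $\ell^2$ norm, at a polylogarithmic cost in accesses, the number of observables can further be replaced by the approximate rank of their covariance matrix. It remains open whether the second estimator can be made gate-efficient.

\appendix

\section{Proof of Lemma~\ref{lem:joint}}
\label{app:joint}

We use the following result of Ref.~\cite[Theorem 3.6]{MLW}, in the form given in Ref.~\cite[Theorem 2.4]{JHL}. Consider a finite ensemble of states $\Phi_x$ with a prior, and attach any real labels $z_x$. Perform the pretty good measurement of the ensemble and report $z_{x'}$ on outcome $x'$. The mean squared error is at most twice that of any other strategy for estimating $z_x$. The measurement does not depend on the labels.

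Suppose first that $\mathcal X$ is finite. Compress each $A^\alpha$ to the span of $\mathcal X$. This preserves the means and does not increase the variances. Fix a prior, and label each state by its mean of $A^\alpha$. Measuring $A^\alpha$ is a strategy whose mean squared error is the average variance. Summing over $\alpha$, we see that the pretty good measurement satisfies the desired inequality on average over the prior.

Measurements on the span whose outcomes are mean vectors of states in $\mathcal X$ form a compact convex set. The difference between the two sides of the averaged inequality is affine in the measurement and in the prior. By the minimax theorem, one measurement satisfies the inequality for every state in $\mathcal X$. Extend it arbitrarily outside the span.

For general $\mathcal X$, take a compact box containing all the mean vectors. Measurements with outcomes in this box are the unital positive maps from its continuous functions to bounded operators. They form a compact set in the pointwise weak operator topology. Each $\Phi\in\mathcal X$ imposes a closed condition, and any finitely many of these conditions can be met. Hence all of them can be met at once. \qed

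\section{Proof of Lemma~\ref{lem:prep}}
\label{app:coh}

Put $s=\|F\psi\|$. A known unitary dilation of $F/b$, applied after $V$, prepares $F\psi/b$ on a flagged subspace. Amplitude estimation \cite{BHMT} finds the norm of a flagged component to within $\epsilon$, with failure probability $\gamma$, in $O(\epsilon^{-1}\log\frac1\gamma)$ calls. So $O(b\gamma^{-1}\log\frac1\gamma)$ accesses give $\tilde s$ with $|\tilde s-s|\le\gamma$, except with probability $\gamma$. Cap $\tilde s$ at $\min(b,\sqrt h)$. This does not increase the error when $s^2\le h$.

By Eq.~\eqref{eq:overlap}, $\|\coh(s\chi)-\coh(s'\chi)\|\le|s-s'|$ for every unit vector $\chi$ and all $s,s'\ge0$. If $\tilde s\le2\gamma$, we output $\coh(0)$, which has error at most $3\gamma$.

Otherwise $s\ge\tilde s/2$. We put $\chi=F\psi/s$ and aim for $\coh(\tilde s\chi)$. Let $l_0=\lceil\tilde s^2/\gamma^2\rceil$. By Markov's inequality, discarding particle numbers above $l_0$ changes this state by $O(\gamma)$.

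Fixed-point amplitude amplification \cite[Theorem 27]{GSLW} turns a flagged component of norm at least $a$ into its normalization, including the phase. It does so unitarily, to error $\epsilon$, with $O(a^{-1}\log\frac1\epsilon)$ calls. We thus obtain a unitary that prepares $\chi$ to error $\gamma/l_0$ with $O((b/\tilde s)\log(l_0/\gamma))$ accesses.

Prepare a superposition over $l\le l_0$ whose amplitudes are proportional to the square roots of the Poisson probabilities with mean $\tilde s^2$. Then, for each $i\le l_0$, apply this unitary to register $i$, controlled on $l\ge i$. The total error is $O(\gamma)$. The number of accesses is
\begin{equation}
O\Bigl(l_0\,\frac b{\tilde s}\log\frac{l_0}\gamma\Bigr)=O\Bigl(\frac{b\sqrt h}{\gamma^2}\log\frac h\gamma\Bigr),
\end{equation}
and the same bound covers the amplitude estimation. \qed

\end{document}
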